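# Sharp guarantees for SPONGE: the exact parameter range, the optimal rate and the Kesten–Stigum threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cucuringu, Singh, Sulem and Tyagi proved that the SPONGE$_{sym}$ embedding of a Signed Stochastic Block Model is within $\delta$ of the planted subspace when $np\gtrsim\delta^{-4}\ln n$, or $np\gtrsim\delta^{-28}$ after regularization. Their result holds under sufficient conditions on two trade-off parameters. We determine the exact range of admissible parameters, for any number of clusters of any sizes, and replace both powers of $\delta$ by the optimal $\delta^{-2}$.

At bounded signal-to-noise ratio, with superlogarithmic degrees and clusters much larger than $\sqrt n$, we compute the limit of every principal angle between the two subspaces. For equal-size clusters, one explicit tuning, which involves no model parameter, is informative exactly above the Kesten–Stigum threshold. The Signed Laplacian needs $1/(4\eta(1-\eta))$ times as many edges, where $\eta$ is the noise level. We also remove the near-equal-size assumption from the Signed Laplacian guarantee, as the same authors conjectured to be possible.

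## 1 Introduction

**Signed graphs.** Each edge of a signed graph records either agreement or disagreement between its endpoints. Clustering such a graph means finding $k$ groups with mostly positive edges inside groups and mostly negative edges between them.

**Spectral clustering and regularization.** Two standard spectral methods for this task use the Signed Laplacian [KSL+10] and the SPONGE generalized eigenproblem [CDGT19]. Their normalized and regularized versions were analyzed in [CSST21]. That analysis gives sufficient conditions only. It does not identify which parameters make SPONGE work, how large its error really is, or why it outperforms the Signed Laplacian in experiments with many clusters. This paper addresses these three questions.

**Paper outline.** Section 2 recalls the algorithms and the model, and Section 3 states the results. Sections 4 and 5 prove them for SPONGE$_{sym}$ and the Signed Laplacian respectively. Section 6 lists open questions. The appendices contain the probabilistic and matrix tools.

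### 1.1 Notation

We write $\|\cdot\|$ for the spectral norm, $\mathcal R(X)$ for the range of $X$, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The columns of $V_k(X)$ are orthonormal eigenvectors for the $k$ smallest eigenvalues of $X$. Set $u=\mathbf 1/\sqrt n$ and $J=I-uu^\top$.

If $U,V$ have $k$ orthonormal columns and $\varphi$ is the largest principal angle between their ranges, then
$$\min_{O\text{ orthogonal}}\|V-UO\|=2\sin(\varphi/2)\le\sqrt2\sin\varphi=\sqrt2\,\|(I-UU^\top)V\|.\tag{1.1}$$

A number $r\ge1$ is fixed throughout. The constants $C,C_0$, and those hidden in $\lesssim$, depend only on $r$. In asymptotic statements, $o(\cdot)$ and $O(\cdot)$ hold in probability and refer to the norm when applied to vectors or matrices.

### 1.2 Related literature on signed clustering and graph regularization

**Signed clustering.** The closest work is [CSST21], which is, to our knowledge, the best available analysis of both methods for general $k$. For two equal clusters, Robertson [Rob24] obtains a Signed Laplacian eigenvector bound without logarithmic loss.

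The model is a labelled block model. For fixed $k$, other algorithms attain optimal mis-clustering rates and exact recovery [YP16, WWS22], and we do not improve those rates. The Kesten–Stigum threshold of labelled models was formulated in [HLM12] for two communities and in [SM22, Conjecture 2] for $k$ communities. Stephan and Massoulié [SM22] reach it for $k=2$ with a weighted non-backtracking matrix. Their general theorem concerns rank and degrees $n^{o(1)}$.

**Regularization in the sparse regime.** Concentration of regularized Laplacians is due to Le, Levina and Vershynin [LLV17]; see [CHL25] for a refinement and [DLS21] for dense graphs. We derive the version we need from the adjacency bound of [LLV17]. The splitting into a regular core and a sparse remainder comes from [FO05, LLV17].

**Spectral phase transitions.** The transition for low-rank perturbations originates in [BBP05], and the overlap formula $1-\beta^{-2}$ appears in [BN11]. Growing rank is treated in [Hua18, BCSvH24]. Those results concern additive perturbations of a random matrix. SPONGE is a pencil of two dependent, randomly normalized matrices, which we have to reduce to that form.

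### 1.3 Summary of our main contributions

1. We find the threshold on the trade-off parameters that separates alignment from failure, and prove the optimal rate below it (Theorem 3.1).
2. We compute the limiting principal angles of SPONGE$_{sym}$ and show that it attains the Kesten–Stigum threshold for $k=o(\sqrt n)$ equal clusters (Theorem 3.2 and Corollary 3.3).
3. For the Signed Laplacian, we remove the aspect ratio condition and compute the limiting angles as well (Theorems 3.5 and 3.6).

For fixed noise level and cluster proportions, the eigenspace error bounds compare as follows.

| Method and regime | [CSST21] | This paper |
|---|---|---|
| SPONGE$_{sym}$, dense | $(\ln n/np)^{1/4}$ | $(np)^{-1/2}$ |
| SPONGE$_{sym}$, sparse | $(np)^{-1/28}$ | $(np)^{-1/2}$ |
| Signed Laplacian, dense | $(\ln n/np)^{1/2}$, near-equal sizes | $(np)^{-1/2}$, all sizes |
| Signed Laplacian, sparse | $(np)^{-1/8}$, near-equal sizes | $(np)^{-1/2}$, all sizes |

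## 2 Problem setup

### 2.1 Clustering via SPONGE$_{sym}$

Let $A^+,A^-$ be the adjacency matrices of the positive and negative edges, and $D^\pm$ their degree matrices. For $\gamma\ge0$ put
$$A^\pm_\gamma=A^\pm+\gamma uu^\top,\qquad D^\pm_\gamma=D^\pm+\gamma I,\qquad N^\pm=(D^\pm_\gamma)^{-1/2}A^\pm_\gamma(D^\pm_\gamma)^{-1/2}.$$
For $\tau^+>0$ and $\tau^-\ge0$ let
$$P=(1+\tau^+)I-N^-,\qquad T=P^{-1/2}\big((1+\tau^-)I-N^+\big)P^{-1/2}.$$
The algorithm applies $k$-means to the rows of $G_k(T)=P^{-1/2}V_k(T)$. This is the method of [CSST21] with $\gamma^+=\gamma^-=\gamma$, and $\gamma=0$ is the unregularized version. We abbreviate
$$\mu=\frac{1+\tau^-}{1+\tau^+},\qquad\kappa=\frac{2+\tau^+}{\tau^+}.$$

### 2.2 Clustering via the symmetric Signed Laplacian

Let $A=A^+-A^-$, $D_\gamma=D^+_\gamma+D^-_\gamma$ and $N=D_\gamma^{-1/2}AD_\gamma^{-1/2}$. The Signed Laplacian is $L=I-N$, and $k$-means is applied to the rows of $V_{k-1}(L)$.

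### 2.3 Signed Stochastic Block Model (SSBM)

The nodes are split into clusters $C_1,\dots,C_k$ of sizes $n_i=ns_i$, where $2\le k<n$. Each pair is an edge independently with probability $p>0$. An edge is positive inside a cluster and negative otherwise, and its sign is then flipped independently with probability $\eta\in[0,1/2)$.

Let $s=\min_is_i$, $l=\max_is_i$, $\rho=s/l$, $\Sigma=\operatorname{diag}(s_i)$ and $z=(\sqrt{s_i})_i$. The matrix $\Theta$ has columns $\mathbf 1_{C_i}/\sqrt{n_i}$, so $u=\Theta z$. Set
$$\theta=1-2\eta,\quad t=np\theta,\quad a_+=np\eta,\quad a_-=np(1-\eta),\quad b_\pm=a_\pm+\gamma,\quad d=np(\eta+\theta s).$$
With $\omega_\pm=a_\mp/n\le1$ we have
$$\mathcal A^\pm:=\mathbb EA_\gamma^\pm+\omega_\pm I=b_\pm uu^\top\pm t\,\Theta\Sigma\Theta^\top.\tag{2.1}$$
The degree matrix $\mathcal D^\pm$ of $\mathcal A^\pm$ takes the value $d_i^\pm=b_\pm\pm ts_i\ge d+\gamma$ on $C_i$. Hence
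$$\mathcal N^\pm:=(\mathcal D^\pm)^{-1/2}\mathcal A^\pm(\mathcal D^\pm)^{-1/2}=\Theta B^\pm\Theta^\top,$$
where
$$B^\pm=F_\pm(b_\pm\mathbf 1\mathbf 1^\top\pm tI_k)F_\pm,\qquad F_\pm=\operatorname{diag}\Big(\sqrt{s_i/d_i^\pm}\Big).$$
Both $N^\pm$ and $\mathcal N^\pm$ are normalized adjacency matrices with nonnegative weights, so their norms are at most $1$.

## 3 Summary of main results

The non-asymptotic results hold with probability at least $1-\varepsilon_r$ in each of two regimes. Here $C_0$ is a sufficiently large constant.

- **(D)** $d\ge C_0\ln n$ and $\gamma\ge0$. Put $h=d+\gamma$ and $\varepsilon_r=C(n^{-r}+ke^{-rns})$.
- **(S)** $p$ is arbitrary and $\gamma\ge1$. Put $h=\gamma$ and $\varepsilon_r=Ck(ns)^{-r}$.

The exact asymptotics concern the *critical regime*, in which all parameters may depend on $n$ and
$$p\to0,\qquad\frac{np\eta}{\ln n}\to\infty,\qquad ns^2\to\infty,\qquad\frac{np\theta^2l^2}{\eta}=O(1).\tag{CR}$$
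For example, one may take a fixed $\eta>0$, equal clusters with $\ln n\ll k^2\ll n$, and $np\asymp k^2$. One may also take $k$ fixed and $\eta\to1/2$.

### 3.1 Symmetric SPONGE

Define
$$\mu_*=\sup\{x\ge0:B^+-xB^-\succ0\},\qquad g=\lambda_k(B^+-\mu B^-),\qquad C^-=(1+\tau^+)I_k-B^-.$$

**Theorem 3.1 (Eigenspace alignment and its exact range).** *Assume (D) or (S), let $\mu\ne\mu_*$, and put*
$$\delta=\frac{C(1+\mu)\kappa^{3/2}}{|g|\sqrt h}.$$
*With probability at least $1-\varepsilon_r$ the following hold.*

1. *If $\mu<\mu_*$, there is an orthogonal $O$ with*
$$\|V_k(T)-\Theta O\|\le\delta,\qquad\|G_k(T)-\Theta(C^-)^{-1/2}O\|\le\delta/\sqrt{\tau^+}.$$
2. *If $\mu>\mu_*$, there is a unit vector $x\in\mathcal R(\Theta)$ with $\|V_k(T)^\top x\|\le\delta$.*

*Moreover, with $q=1-\sum_is_i^2\ge1-l$,*
$$\max\Big\{\frac q{1+q},\frac{ts}{d+\gamma}\Big\}\le\mu_*\le1,\qquad g\ge\Big(1-\frac\mu{\mu_*}\Big)\frac{ts}{d+\gamma}\ \text{ if }\mu<\mu_*,\tag{3.1}$$
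*and $\mu_*=1$ for equal-size clusters.*

We compare this with [CSST21, Theorems 3.1 and 3.2].

1. *Rate.* Suppose $\tau^+\ge1$ and $\mu\le\mu_*/2$. Take $\gamma\le d$ in (D), or $\gamma=d$ in (S). Then
$$\delta\lesssim\sqrt{\frac{\eta+\theta s}{np\,\theta^2s^2}}.\tag{3.2}$$
Even the earlier choice $\gamma\asymp(np)^{6/7}$ gives order $(np)^{-3/7}$ in place of $(np)^{-1/28}$.

2. *Parameters.* The earlier theorems require $\tau^+>16\eta/(\theta s)$, which grows with $k$ and with the noise. By (3.1), $\mu_*\ge1/3$ whenever $l\le1/2$. So $(\tau^+,\tau^-)=(5,0)$ gives (3.2) for all such cluster sizes and every $\eta$. For equal sizes the exact condition is $\tau^-<\tau^+$.

3. *Inclusion.* With $x=\eta/(\theta s)$, the earlier conditions imply $x<\tau^+/16$ and $\tau^-(1+x)<\tau^+/16$. For $\gamma=0$ we have $\mu_*\ge1/(1+x)$, so they imply $\mu/\mu_*<(1+\tau^+/8)/(1+\tau^+)<1$.

**Exact asymptotics.** Let $\zeta_1\ge\dots\ge\zeta_{k-1}$ be the eigenvalues of the compression of $\Sigma$ to $z^\perp$. They lie in $[s,l]$.

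**Theorem 3.2 (Limiting principal angles).** *Assume (CR). Let $\gamma\ge0$, let $\tau^+$ be bounded away from $0$, and let $(1-\mu)\sqrt{np\eta}\to+\infty$. Put*
$$\nu=\mu\,\frac{1+\gamma/a_+}{1+\gamma/a_-},\qquad\beta_i^2=\frac{np\,\theta^2\zeta_i^2}{\eta(1-\eta)}\cdot\frac{(1-\eta+\nu\eta)^2}{1-\eta+\nu^2\eta}.\tag{3.3}$$
*Let $\varphi_1\le\dots\le\varphi_k$ be the principal angles between $\mathcal R(\Theta)$ and $\mathcal R(V_k(T))$. Then $\varphi_1=o(1)$ and*
$$\max_{1\le i<k}\big|\sin^2\varphi_{i+1}-\min\{1,\beta_i^{-2}\}\big|=o(1).$$
*The same holds with $G_k(T)$ in place of $V_k(T)$.*

By Jensen's inequality the last factor in (3.3) is at most $1$, with equality exactly at $\nu=1$. Hence (3.2) is optimal up to a constant when $\rho$ is bounded below.

For equal sizes, the Kesten–Stigum ratio of [SM22, Conjecture 2] specializes to
$$\mathrm{KS}=\frac{np\,\theta^2}{k^2\bar\eta(1-\bar\eta)},\qquad\bar\eta=\eta+\frac\theta k.$$
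Under (CR) we have $\theta l/\eta=O(a_+^{-1/2})$, so $\bar\eta=\eta(1+o(1))$. Substituting $\zeta_i=1/k$ in (3.3) gives the following.

**Corollary 3.3 (Kesten–Stigum threshold).** *Assume (CR) with equal-size clusters, and take $\gamma=0$, $\tau^+=1$ and $\tau^-=1-(\ln n)^{-1/2}$. Then, uniformly in $2\le i\le k$,*
$$\sin^2\varphi_i=\min\{1,1/\mathrm{KS}\}+o(1).$$

Thus for $\mathrm{KS}\le1$ the embedding asymptotically captures only the constant direction of $\mathcal R(\Theta)$. Above the threshold it correlates with every direction of $\mathcal R(\Theta)$.

**Mis-clustering error bounds.** For a labelling $\hat c:[n]\to[k]$, let
$$\operatorname{err}(\hat c)=\min_\pi\frac1k\sum_{i=1}^k\frac{|\{j\in C_i:\hat c(j)\ne\pi(i)\}|}{n_i},$$
where $\pi$ ranges over permutations.

**Theorem 3.4 (Mis-clustering rate).** *In case 1 of Theorem 3.1, every $(1+\xi)$-approximate $k$-means solution for the rows of $G_k(T)$ has $\operatorname{err}\le16(2+\xi)\kappa\delta^2$.*

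Unlike [CSST21, Theorem 3.3], this needs no condition of the form $\delta\lesssim k^{-1/2}$.

### 3.2 Symmetric Signed Laplacian

Let $H=2\Sigma-zz^\top$, and let $R_{k-1}$ hold its top $k-1$ eigenvectors. This is the matrix $R_{k-1}$ of [CSST21].

**Theorem 3.5 (Alignment for arbitrary cluster sizes).** *Assume (D) or (S), with $d$ replaced by $np$. With probability at least $1-\varepsilon_r$, there is an orthogonal $O$ with*
$$\|V_{k-1}(L)-\Theta R_{k-1}O\|\le\delta':=\frac{C(np+\gamma)}{np\,\theta s\sqrt h}.$$
*On the same event, $(1+\xi)$-approximate $k$-means has $\operatorname{err}\le16(2+\xi)\delta'^2/\rho$.*

Taking $\gamma=0$ in (D), or $\gamma=np$ in (S), gives $\delta'\lesssim1/(\theta s\sqrt{np})$. This confirms the conjecture in [CSST21, Remark 3.6] that the condition $\sqrt\rho>1-\frac1{4k(2+\sqrt k)}$ can be dropped, with $1/s$ taking the role of $k$.

**Theorem 3.6 (Limiting principal angles).** *Assume (CR) and let $\gamma\ge0$. The principal angles $\varphi'_1\le\dots\le\varphi'_{k-1}$ between $\mathcal R(V_{k-1}(L))$ and $\mathcal R(\Theta)$ satisfy, uniformly in $i$,*
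$$\sin^2\varphi_i'=\min\Big\{1,\frac1{np\,\theta^2\lambda_i(H)^2}\Big\}+o(1).$$

For equal sizes $\lambda_i(H)=2/k$, so the transition occurs at $\mathrm{KS}=1/(4\eta(1-\eta))$. At $\eta=0.01$ this is about $25$ times the SPONGE threshold. This is consistent with the advantage seen for large $k$ in [CSST21, Section 6.2]. The comparison is specific to equal sizes: for two clusters of fixed unequal proportions, the formulas favour the Signed Laplacian.

## 4 Analysis of SPONGE Symmetric

Put $K=P^{-1/2}$ and $M=N^+-\mu N^-$. The proofs start from the identity
$$\mu I-T=KMK.\tag{4.1}$$
It shows that $V_k(T)$ consists of the top $k$ eigenvectors of $KMK$.

### 4.1 The admissible parameters and the spectral gap

**Lemma 4.1.** *The number $g$ has the sign of $\mu_*-\mu$. The bounds (3.1) hold, and $\mu_*=1$ for equal sizes.*

*Proof.* The ratio $s_i/d_i^+$ is nondecreasing in $s_i$, so
$$B^+\succeq tF_+^2\succeq\frac{ts}{d+\gamma}I.\tag{4.2}$$
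By congruence, $B^-$ has exactly one positive eigenvalue. Direct multiplication shows that it equals $1$, with unit eigenvector $v$ given by $v_i=\sqrt{s_id_i^-/(b_++tq)}$. In particular $B^-\preceq vv^\top\preceq I$.

It follows that $1/\mu_*=\lambda_1\big((B^+)^{-1/2}B^-(B^+)^{-1/2}\big)$. This determines the sign of $g$ and gives $B^+-\mu B^-\succeq(1-\mu/\mu_*)B^+$. Together with (4.2), we obtain the bound on $g$ and $\mu_*\ge ts/(d+\gamma)$. Testing on $v$ gives $\mu_*\le1$. For equal sizes $B^+v=v$, so $B^+\succeq vv^\top\succeq B^-$ and $\mu_*=1$.

For the remaining bound, let $w_i=\sqrt{d_i^+d_i^-}$. Since $b_--b_+=t$,
$$w_i^2=b_+b_-+t^2s_i(1-s_i).$$
Thus $w=\sqrt{b_+b_-}\,\mathbf 1+e$ with $\|e\|^2\le t^2q$. For $x\in\mathbb R^k$ and $y=F_+x$, the Cauchy–Schwarz inequality gives
$$(b_++tq)(v^\top x)^2=(w^\top y)^2\le(b_-+tq)\big(b_+(\mathbf 1^\top y)^2+t\|y\|^2\big)=(b_-+tq)\,x^\top B^+x.$$
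Therefore $\mu_*\ge\frac{b_++tq}{b_++t+tq}\ge\frac q{1+q}$. ∎

### 4.2 Concentration bound for $\|N^\pm-\mathcal N^\pm\|$

**Lemma 4.2.** *Under (D) or (S), with probability at least $1-\varepsilon_r$,*
$$\Delta_N:=\max_\pm\|N^\pm-\mathcal N^\pm\|\le C/\sqrt h.$$

*Proof.* Fix a sign and omit it from the notation. With $S=\mathcal D^{1/2}D_\gamma^{-1/2}$,
$$N-\mathcal N=D_\gamma^{-1/2}(A-\mathbb EA)D_\gamma^{-1/2}-\omega D_\gamma^{-1}+(S\mathcal NS-\mathcal N).\tag{4.3}$$
Let $Y_j=(\sqrt{D_{jj}}-\sqrt{\mathbb ED_{jj}})^2$. The triangle inequality in $\mathbb R^2$ gives
$$\big(\sqrt{D_{jj}+\gamma}-\sqrt{\mathcal D_{jj}}\big)^2\le Y_j+1.\tag{4.4}$$
In (D), Lemma A.3(a) gives $\max_jY_j\le(r+1)\ln n$ with probability at least $1-2n^{-r}$, and then $D_\gamma\succeq\mathcal D/2$. So $D_\gamma\succeq(h/2)I$ in both regimes, and the middle term of (4.3) has norm at most $2/h$.

*The last term.* The columns of $\Theta$ have disjoint supports. By (4.4) and Lemma A.3(b), with probability at least $1-2ke^{-rns}$,
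$$\|(S-I)\Theta\|^2=\max_i\frac1{n_i}\sum_{j\in C_i}(S_{jj}-1)^2\le\frac Ch.$$
Since $\mathcal N=\Theta B\Theta^\top$ with $\|B\|\le1$, and $h\ge1$, the last term has norm at most $C/\sqrt h$.

*The first term in (D).* Its norm is at most $2\|\mathcal D^{-1/2}(A-\mathbb EA)\mathcal D^{-1/2}\|$. The entries of this matrix and its row sums of variances are at most $1/h$ in absolute value. Theorem A.1 bounds its norm by $C/\sqrt h+C\sqrt{\ln n}/h\lesssim1/\sqrt h$.

*The first term in (S).* Let $C_1$ be a largest cluster. We split the edges as in the table and apply Lemma A.4 to each piece, with $\Gamma$ the graph of all edges of that sign.

| Piece $\Gamma_0$ | $U$ | $U_0$ | $\Delta$ |
|---|---|---|---|
| positive edges between clusters | $[n]$ | $[n]$ | $np\eta$ |
| positive edges inside $C_i$, for $n_i\ge2$ | $C_i$ | $C_i$ | $n_ip$ |
| negative edges inside $C_1$ | $[n]$ | $[n]$ | $np\eta$ |
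| all other negative edges | $[n]$ | $[n]\setminus C_1$ | $np$ |

In each row, the nodes of $U_0$ have expected $\Gamma$-degree at least $\Delta/4$. The last row uses $n_i\le n/2$ for $i\ne1$. The pieces in the second row form a block diagonal matrix, whose norm is the maximum over its blocks. The total is therefore at most $C/\sqrt\gamma$, with failure probability at most $Ck(ns)^{-r}$. ∎

### 4.3 Estimating the planted subspace: proof of Theorem 3.1

We work on the event of Lemma 4.2. Let
$$\mathcal K=\big((1+\tau^+)I-\mathcal N^-\big)^{-1/2},\qquad\mathcal M=\Theta(B^+-\mu B^-)\Theta^\top,$$
so that $\mathcal K\Theta=\Theta(C^-)^{-1/2}$. The spectra of $K^{-2}$ and $\mathcal K^{-2}$ lie in $[\tau^+,2+\tau^+]$. The formula $x^{-1/2}=\frac1\pi\int_0^\infty y^{-1/2}(x+y)^{-1}dy$ and the resolvent identity give
$$\|K-\mathcal K\|\le\frac{\Delta_N}{2(\tau^+)^{3/2}}\le\frac{\kappa\Delta_N}{4\sqrt{\tau^+}}.\tag{4.5}$$
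A unit vector $y\in K\mathcal R(\Theta)$ has the form $Kx$, with $x\in\mathcal R(\Theta)$ and $\|x\|\le\sqrt{2+\tau^+}$. Since $\mathcal Kx\in\mathcal R(\Theta)$,
$$\operatorname{dist}(y,\mathcal R(\Theta))\le\kappa^{3/2}\Delta_N/4.\tag{4.6}$$

Put $Y=KMK$, $Y_0=K\mathcal MK$ and $g_0=|g|/(2+\tau^+)$. Then
$$\|Y-Y_0\|\le\chi g_0,\qquad\chi:=\frac{\kappa(1+\mu)\Delta_N}{|g|}.$$
If $\chi>1/2$, then $\delta\ge2$ for a suitable $C$ and the claims are trivial. So assume $\chi\le1/2$. Write $V=V_k(T)$ and $YV=V\Lambda$, and note that $|g|\le1+\mu$.

**Case $\mu<\mu_*$.** The matrix $Y_0$ has range $K\mathcal R(\Theta)$, and $\lambda_k(Y_0)\ge g_0$. By Weyl's inequality, $\Lambda\succeq(g_0/2)I$. From
$$V=Y_0V\Lambda^{-1}+(Y-Y_0)V\Lambda^{-1},$$
every unit vector of $\mathcal R(V)$ is within $2\chi$ of $K\mathcal R(\Theta)$. By (4.6) and (1.1), some orthogonal $O$ satisfies
$$\|V-\Theta O\|\le\sqrt2\,(2\chi+\kappa^{3/2}\Delta_N/4)\le\delta/2.$$
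Then (4.5) gives
$$\|KV-\mathcal K\Theta O\|\le\frac{\delta/2+\kappa\Delta_N/4}{\sqrt{\tau^+}}\le\frac\delta{\sqrt{\tau^+}}.$$

**Case $\mu>\mu_*$.** Since $B^-$ has only one positive eigenvalue, $\mathcal M$ has exactly one negative eigenvalue, and so does $Y_0$. Hence $\lambda_k(Y_0)\ge0$ and $\Lambda\succeq-(g_0/2)I$.

The negative eigenvalue $\lambda$ of $Y_0$ is at most $-g_0$, and it has a unit eigenvector $y\in K\mathcal R(\Theta)$. The relation $(\Lambda-\lambda I)V^\top y=V^\top(Y-Y_0)y$ gives $\|V^\top y\|\le2\chi$. By (4.6), some unit $x\in\mathcal R(\Theta)$ has $\|x-y\|\le\kappa^{3/2}\Delta_N$. This $x$ satisfies $\|V^\top x\|\le\delta$. ∎

### 4.4 The critical regime: proof of Theorem 3.2

Set
$$e_\pm=\frac{\sqrt{a_\pm}}{b_\pm}\le a_+^{-1/2},\qquad\sigma^2=e_+^2+\mu^2e_-^2,\qquad W=\frac1\sigma\Big(\frac{A^+-\mathbb EA^+}{b_+}-\mu\,\frac{A^--\mathbb EA^-}{b_-}\Big).$$
Condition (CR) gives $tl=O(\sqrt{a_+})$. Hence $\mathbb ED^\pm=a_\pm(I+o(1))$, and Lemma A.3(a) gives $D_\gamma^\pm=b_\pm(I+o(1))$.

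**1. The noise matrix.** The entries of $W$ above the diagonal are independent and centered. They are bounded by $2a_+^{-1/2}=o((\ln n)^{-1/2})$.

Since $A_{jj'}^+A^-_{jj'}=0$, the variable $A^+_{jj'}/b_+-\mu A^-_{jj'}/b_-$ has second moment $\mathbb EA^+_{jj'}/b_+^2+\mu^2\mathbb EA^-_{jj'}/b_-^2$. It is nonzero with probability $p$, so its squared mean is at most $p$ times this second moment. Thus all row sums of variances of $W$ are $1+o(1)$.

Theorem A.1 gives $\|W\|\le2+o(1)$. By Lemma B.1, the pair $(W,\Theta)$ is isotropic in the sense of Appendix B.

Let $\Theta_0$ be an orthonormal basis of $\mathcal R(\Theta)\cap u^\perp$ such that $J\Theta\Sigma\Theta^\top J=\Theta_0\operatorname{diag}(\zeta_i)\Theta_0^\top$. The pair $(JWJ,\Theta_0)$ is also isotropic. To see this, expand $J=I-uu^\top$ in $\Theta_0^\top(JWJ)^m\Theta_0$. Every term other than $\Theta_0^\top W^m\Theta_0$ contains a factor $\Theta_0^\top W^ju=o(1)$.

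**2. Removing the degree normalization.** Fix a sign and omit it. By (2.1) and Theorem A.1,
$$A_\gamma=buu^\top+R,\qquad R=(A-\mathbb EA)\pm t\Theta\Sigma\Theta^\top-\omega I=O(\sqrt a).$$
Let $v=D_\gamma^{1/2}u/\|D_\gamma^{1/2}u\|$. Since $D_\gamma u=A_\gamma u=bu+Ru$ and $|\sqrt x-1|\le|x-1|$, we have $v=u+O(e)$. Moreover,
$$N-vv^\top=D_\gamma^{-1/2}\Big(A_\gamma-\frac{A_\gamma uu^\top A_\gamma}{u^\top A_\gamma u}\Big)D_\gamma^{-1/2}.$$
The matrix in parentheses annihilates $u$, so it is unchanged by multiplication by $J$ on both sides. It therefore equals
$$JRJ-\frac{JRuu^\top RJ}{u^\top A_\gamma u}=JRJ+O(1).$$
Restoring signs, we obtain
$$N^\pm=v_\pm v_\pm^\top+\frac{JR^\pm J}{b_\pm}+o(e_\pm).\tag{4.7}$$
Consequently
$$M=v_+v_+^\top-\mu v_-v_-^\top+\sigma X_0+o(\sigma),\qquad X_0=JWJ+\Theta_0\operatorname{diag}(\beta_i)\Theta_0^\top,$$
where
$$\beta_i=\frac{t\zeta_i}\sigma\Big(\frac1{b_+}+\frac\mu{b_-}\Big)=t\zeta_i\,\frac{1/a_++\nu/a_-}{\sqrt{1/a_++\nu^2/a_-}}.$$
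These are the numbers in (3.3), and (CR) makes them bounded.

**3. Merging the two degree vectors.** With $w=(v_+-\mu v_-)/(1-\mu)$, expanding the products gives
$$v_+v_+^\top-\mu v_-v_-^\top=(1-\mu)ww^\top-\frac\mu{1-\mu}(v_+-v_-)(v_+-v_-)^\top.$$
Because $(1-\mu)\sqrt{a_+}\to\infty$, we have $w=u+o(1)$. The last term has norm
$$O\Big(\frac{e_+^2+\mu e_-^2}{1-\mu}\Big)=O\Big(\frac\sigma{(1-\mu)\sqrt{a_+}}\Big)=o(\sigma).$$

**4. Removing the pencil.** By (4.7), $N^-=uu^\top+o(1)$. Hence
$$\tilde K:=\sqrt{1+\tau^+}\,K=J+c\,uu^\top+o(1),\qquad c=\sqrt{1+1/\tau^+}=O(1).$$
Since $X_0=JX_0J$ is bounded,
$$\sigma^{-1}\tilde KM\tilde K=\frac{1-\mu}\sigma(\tilde Kw)(\tilde Kw)^\top+X_0+o(1).$$
Here $(1-\mu)/\sigma\to\infty$ and $\tilde Kw=cu+o(1)$. By Lemma B.3, the top eigenvector is $y=u+o(1)$, and removing its spectral component leaves $X_0+o(1)$.

Now apply Lemma B.2 to this remainder. Its top $k-1$ eigenvalues are at least $2-o(1)$, so their eigenvectors $V'$ are orthogonal to $y$, and $V=V_k(T)=[y\ \ V']$. The same lemma gives
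$$[u\ \ \Theta_0]^\top VV^\top[u\ \ \Theta_0]=\operatorname{diag}\big(1,\psi(\beta_1),\dots,\psi(\beta_{k-1})\big)+o(1),$$
where $\psi(\beta)=1-\min\{1,\beta^{-2}\}$ for $\beta>0$. The eigenvalues of the left side are the numbers $\cos^2\varphi_i$, so Weyl's inequality proves the claim for $V_k(T)$.

Finally, $\tilde KV=V\operatorname{diag}(c,1,\dots,1)+o(1)$. The orthogonal projections onto $\mathcal R(G_k(T))$ and $\mathcal R(V)$ therefore differ by $o(1)$. ∎

### 4.5 Mis-clustering rate from $k$-means

The first half of the next proof is the argument of [LR15, Lemma 5.3]. The second half removes its smallness condition.

**Lemma 4.3.** *Suppose the rows of $\bar U$ equal $x_i$ on $C_i$, with $\|x_i-x_{i'}\|^2\ge\alpha/\min\{n_i,n_{i'}\}$ for $i\ne i'$. Then every $(1+\xi)$-approximate $k$-means solution for a matrix $U$ has*
$$\operatorname{err}\le\frac{16(2+\xi)\|U-\bar U\|_F^2}{\alpha k}.$$

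*Proof.* Let $\tilde U$ be the matrix of fitted centres. Since $\bar U$ is feasible, $\|\tilde U-\bar U\|_F^2\le(4+2\xi)\|U-\bar U\|_F^2$. Let $S_i$ be the set of $j\in C_i$ with $\|\tilde U_{j*}-x_i\|^2\ge\alpha/(4n_i)$. Then
$$Z:=\sum_i\frac{|S_i|}{n_i}\le\frac{8(2+\xi)}\alpha\|U-\bar U\|_F^2.$$
By the triangle inequality, the sets $C_i\setminus S_i$ use disjoint sets of labels. At most $Z$ of them are empty. There are only $k$ labels, so at most $Z$ of them use more than one label. Match each of the other nonempty sets to its single label. This gives $k\cdot\operatorname{err}\le2Z$. ∎

*Proof of Theorem 3.4.* Take $U=G_k(T)$ and $\bar U=\Theta(C^-)^{-1/2}O$. Since $C^-\preceq(2+\tau^+)I$, Lemma 4.3 applies with $\alpha=1/(2+\tau^+)$. Theorem 3.1 gives $\|U-\bar U\|_F^2\le k\delta^2/\tau^+$. ∎

## 5 Analysis of the symmetric Signed Laplacian

### 5.1 Proof of Theorem 3.5

By (2.1), $\mathbb EA+p\theta I=t\,\Theta H\Theta^\top$. The population version of $N$ is therefore
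$$\mathcal N=\frac t{np+2\gamma}\,\Theta H\Theta^\top,$$
and it has norm at most $1$.

Rank-one interlacing gives $\lambda_{k-1}(H)\ge2s$. Also $H=\Sigma^{1/2}(2I-\mathbf 1\mathbf 1^\top)\Sigma^{1/2}$, so $\lambda_k(H)\le0$. Hence $\Theta R_{k-1}$ holds the top $k-1$ eigenvectors of $\mathcal N$, and
$$\lambda_{k-1}(\mathcal N)-\lambda_k(\mathcal N)\ge\frac{2ts}{np+2\gamma}.$$

The proof of Lemma 4.2 applies to $N-\mathcal N$ with $D=D^++D^-$, $\mathcal D=(np+2\gamma)I$, $\omega=p\theta$ and $2\gamma$ in place of $\gamma$. In (D), we use that each entry of $A-\mathbb EA$ has variance at most $p$ and modulus at most $2$. In (S), we apply Lemma A.4 to $A^+$ and $A^-$ separately, with $\Gamma$ the graph of all edges, $U=U_0=[n]$ and $\Delta=np$. Thus $\|N-\mathcal N\|\le C/\sqrt h$. The Davis–Kahan theorem and (1.1) give the first claim.

For the second claim we follow the sign argument of [CSST21]. The off-diagonal entries of $H$ are negative, so by Perron–Frobenius its bottom unit eigenvector $y$ can be taken positive. The rows of $R_{k-1}$ have squared norms $1-y_i^2$ and inner products $-y_iy_{i'}\le0$. Rows of $\Theta R_{k-1}$ from different clusters are therefore at squared distance at least
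$$\frac{1-y_i^2}{n_i}+\frac{1-y_{i'}^2}{n_{i'}}\ge\frac1{nl}\ge\frac\rho{\min\{n_i,n_{i'}\}}.$$
Apply Lemma 4.3 with $\alpha=\rho$. ∎

### 5.2 Proof of Theorem 3.6

Put $W=(A-\mathbb EA)/\sqrt{np}$, $c=\theta\sqrt{np}$ and $S=\sqrt{np+2\gamma}\,D_\gamma^{-1/2}$. As in Section 4.4, $S=I+o(1)$ and $(W,\Theta)$ is isotropic. Also $cl=O(1)$, and
$$Y:=\frac{np+2\gamma}{\sqrt{np}}N=S(W+c\,\Theta H\Theta^\top)S+o(1).$$
By passing to subsequences, we may assume that $c$ is bounded or tends to infinity.

If $c$ is bounded, then $Y=W+\Theta(cH)\Theta^\top+o(1)$. Lemma B.2 with $m=k-1$ gives the result.

If $c\to\infty$, write
$$Y=-c(Su)(Su)^\top+(W+2c\,\Theta\Sigma\Theta^\top)+o(1).$$
By Lemma B.3, the bottom eigenvector is $u+o(1)$, and removing it leaves $JWJ+\Theta_0\operatorname{diag}(2c\zeta_i)\Theta_0^\top+o(1)$. Lemma B.2 gives $\cos^2\varphi_i'=\psi(2c\zeta_i)+o(1)$. Applying Lemma B.3 to $c\,\Theta H\Theta^\top$ itself shows that $c\lambda_i(H)=2c\zeta_i+o(1)$, uniformly in $i<k$. ∎

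## 6 Concluding remarks and future research directions

Theorems 3.2 and 3.6 need superlogarithmic degrees and clusters much larger than $\sqrt n$. Outside that range, we determine no exact constant. We have also shown (3.2) to be optimal only for comparable cluster sizes. Finally, our mis-clustering bounds are polynomial in the signal-to-noise ratio. Exponential bounds for SPONGE itself, in the spirit of [Zha23], would require a row-wise analysis of the pencil.

## Appendix A. Concentration inequalities

**Theorem A.1** ([LvHY18, Theorem 4.8 and Remark 4.12]). *Let $X$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. Suppose $|X_{ij}|\le\sigma_*$ and $\sum_j\mathbb EX_{ij}^2\le\sigma_0^2$ for all $i$. For every $\epsilon\in(0,1)$, with probability at least $1-n^{-r}$,*
$$\|X\|\le(2+\epsilon)\sigma_0+C_{\epsilon,r}\,\sigma_*\sqrt{\ln n}.$$

**Theorem A.2** ([LLV17, Theorem 2.1]). *Let $A_0$ be the adjacency matrix of a graph on $m$ nodes with independent edges, and let $d_0=m\max_{ij}\mathbb E(A_0)_{ij}$. With probability at least $1-m^{-r}$, the following holds for every set of at most $10m/d_0$ nodes. If deleting the edges incident to this set leaves adjacency matrix $A_1$ and maximum degree $d_1$, then $\|A_1-\mathbb EA_0\|\le C(\sqrt{d_0}+\sqrt{d_1})$.*

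**Lemma A.3 (Square roots of degrees).** *Consider a graph with independent edges and degrees $D_j$. Put $Y_j=(\sqrt{D_j}-\sqrt{\mathbb ED_j})^2$, and let $U$ be a fixed set of $m$ nodes.*

*(a) $\mathbb P(Y_j\ge y)\le2e^{-y}$ for all $y\ge0$.*

*(b) $\sum_{j\in U}Y_j\le(4r+6)m$ with probability at least $1-2e^{-rm}$.*

*(c) There is an absolute constant $\Delta_0\ge1$ such that, for $\Delta\ge\Delta_0$, with probability at least $1-2e^{-\sqrt m/128}$, at most $m/(2\Delta^2)$ nodes of $U$ have $Y_j\ge\Delta/16$.*

*Proof.* For a Bernoulli sum with mean $\lambda$, each Chernoff tail at $x$ is at most $e^{-(x\ln(x/\lambda)-x+\lambda)}$. The inequality $\ln\sqrt{\lambda/x}\le\sqrt{\lambda/x}-1$ gives $x\ln(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$. This proves (a).

Split $D_j$ into the numbers of neighbours with larger and with smaller index, and define $Y_j',Y_j''$ accordingly. Then $Y_j\le Y_j'+Y_j''$. Each of the two families is independent over $j$ and satisfies (a), so $\mathbb Ee^{Y'_j/2}\le3$. Markov's inequality gives $\mathbb P(\sum_UY_j'\ge(2r+3)m)\le e^{-rm}$, and likewise for $Y''$. This proves (b).

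For (c), let $x=\lfloor m/(4\Delta^2)\rfloor+1$. For $\Delta_0$ large, the probability that at least $x$ nodes of $U$ have $Y_j'\ge\Delta/32$ is at most
$$(8e\Delta^2e^{-\Delta/32})^x\le e^{-x\Delta/64}.$$
Finally $x\Delta\ge\max\{\Delta,m/(4\Delta)\}\ge\sqrt m/2$. The same bound holds for $Y''$. ∎

**Lemma A.4 (Normalized noise of a subgraph).** *Let $\Gamma_0\subseteq\Gamma$ be random graphs, each with independent edges, and let $D$ be the degree matrix of $\Gamma$. Suppose $\Gamma_0$ has adjacency matrix $A_0$, is supported on a set $U$ of $m$ nodes, and has edge probabilities at most $\Delta/m$. Suppose every possible edge of $\Gamma_0$ meets a set $U_0\subseteq U$ on which $\mathbb ED_{jj}\ge\Delta/4$. Then, with probability at least $1-Cm^{-r}$, for all $\gamma\ge1$,*
$$\|(D+\gamma I)^{-1/2}(A_0-\mathbb EA_0)(D+\gamma I)^{-1/2}\|\le C/\sqrt\gamma.$$

*Proof.* Write $\|X\|_\gamma$ for the norm of $(D+\gamma I)^{-1/2}X(D+\gamma I)^{-1/2}$, and let $\Delta'=\max\{\Delta,\Delta_0\}$. Let $Q$ contain the nodes of $\Gamma_0$-degree above $2\Delta'$. If $\Delta\ge\Delta_0$, also include the nodes of $U_0$ with $D_{jj}<\Delta/16$.

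Lemma A.3(c), applied to $\Gamma_0$ and to $\Gamma$, gives $|Q|\le m/\Delta'^2$ with probability at least $1-Cm^{-r}$. For $j\in U_0\setminus Q$ we have $D_{jj}+\gamma\gtrsim\Delta'$. Decompose
$$A_0-\mathbb EA_0=R_1+A_2-R_2.$$
Here $R_1$ is the restriction to $(U\setminus Q)^2$, while $A_2$ and $R_2$ contain the remaining entries of $A_0$ and $\mathbb EA_0$.

*The term $R_1$.* Theorem A.2 gives $\|R_1\|\lesssim\sqrt{\Delta'}$. Let $\Pi_0$ be the coordinate projection onto $U_0\setminus Q$. Every nonzero entry of $R_1$ has an index in this set, so $R_1=\Pi_0R_1+(I-\Pi_0)R_1\Pi_0$. Hence $\|R_1\|_\gamma\lesssim\sqrt{\Delta'}/\sqrt{\Delta'\gamma}=1/\sqrt\gamma$.

*The term $R_2$.* We have $\|R_2\|_F\le(\Delta'/m)\sqrt{2m|Q|}\le\sqrt2$, so $\|R_2\|_\gamma\le\sqrt2/\gamma$.

*The term $A_2$.* Put $\alpha=2r+4$. Fix sets $Q'\subseteq U'\subseteq U$ with $|U'|=x$ and $|Q'|\le m/\Delta'^2$. Then $|Q'|\le\sqrt{xm}/\Delta'$. So the expected number of $\Gamma_0$-edges inside $U'$ that meet $Q'$ is at most $x\sqrt{x/m}$. By Chernoff's bound, the probability that some such pair of sets has at least $\alpha x$ of these edges is at most
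$$\sum_{x=1}^m\Big(\frac{2em}x\Big)^x\Big(\frac e\alpha\sqrt{\frac xm}\Big)^{\alpha x}\le\sum_{x=1}^m2^{-x}\Big(\frac xm\Big)^r\le Cm^{-r}.$$

Outside this event, every subgraph of $A_2$ has a node of degree below $2\alpha$. Remove such nodes one at a time, and orient each edge away from the endpoint removed first. This writes $A_2=E+E^\top$, where $E$ has row sums at most $2\alpha$ and $j$-th column sum at most $D_{jj}$. For unit vectors $x,y$, Cauchy–Schwarz gives
$$\sum_{i,j}\frac{E_{ij}|x_iy_j|}{\sqrt{(D_{ii}+\gamma)(D_{jj}+\gamma)}}\le\Big(\sum_{i,j}\frac{E_{ij}x_i^2}{D_{ii}+\gamma}\Big)^{1/2}\Big(\sum_{i,j}\frac{E_{ij}y_j^2}{D_{jj}+\gamma}\Big)^{1/2}\le\sqrt{\frac{2\alpha}\gamma}.$$
Thus $\|A_2\|_\gamma\lesssim1/\sqrt\gamma$. ∎

## Appendix B. Matrix perturbation analysis

Let $c_j$ be the $j$-th moment of the semicircle law on $[-2,2]$. Let $W$ be symmetric and let $U$ have orthonormal columns, whose number may grow with $n$. We call $(W,U)$ *isotropic* if
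$$\|W\|\le2+o(1)\qquad\text{and}\qquad U^\top W^jU=c_jI+o(1)\ \text{ for every fixed }j.$$
The next lemma verifies the second condition by Wigner's moment method.

**Lemma B.1.** *Let $W$ be symmetric, with zero diagonal and independent centered entries above it. Suppose $|W_{xy}|\le\sigma_*\to0$, and $\sum_y\mathbb EW_{xy}^2\to1$ uniformly in $x$. If $ns^2\to\infty$, then $\Theta^\top W^j\Theta=c_jI+o(1)$ for every fixed $j$.*

*Proof.* Fix a connected rooted multigraph with $v$ vertices and edge multiplicities $m_e\ge2$ summing to $m$. Sum $\prod_e\mathbb E|W_e|^{m_e}$ over its injective placements in $[n]$, with the root at a given node. This sum is at most
$$(1+o(1))\,\sigma_*^{\,m-2(v-1)}.\tag{B.1}$$
Indeed, bound the factors on a spanning tree by $\sigma_*^{m_e-2}\mathbb EW_e^2$ and the others by $\sigma_*^{m_e}$, and then sum from the leaves inward.

*The mean.* Expand a row of $\mathbb EW^j$ over walks of length $j$. Only walks that use each of their edges at least twice contribute, and they have boundedly many shapes. By (B.1), the shapes with $j>2(v-1)$ contribute $o(1)$ to the absolute row sum.

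The other shapes are the $c_j$ closed walks that traverse a tree twice. Each contributes $1+o(1)$ to the diagonal entry, because injectivity removes only $O(\sigma_*^2)$ from each row sum of variances. The norm of a symmetric matrix is at most its largest absolute row sum, so $\|\mathbb EW^j-c_jI\|\to0$.

*The fluctuation.* The entries of $\Theta\Theta^\top$ lie in $[0,1/(ns)]$. Writing $W_w$ for the product of entries along a walk $w$ of length $j$, we get
$$\mathbb E\|\Theta^\top(W^j-\mathbb EW^j)\Theta\|_F^2\le\frac1{(ns)^2}\sum_{w,w'}|\operatorname{Cov}(W_w,W_{w'})|.$$
A covariance vanishes unless the two walks share an edge and every edge of their union has total multiplicity $m_e\ge2$. In that case the union is connected, and the covariance is at most $2\prod_e\mathbb E|W_e|^{m_e}$ in absolute value. By (B.1), the sum is $O(n)$. The right side is thus $O(1/(ns^2))\to0$. ∎

Let $\psi(\beta)=1-\beta^{-2}$ for $\beta>1$, and $\psi(\beta)=0$ otherwise. The next lemma is a growing-rank form of the overlap formula of [BN11].

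**Lemma B.2.** *Let $(W,U)$ be isotropic, and let $m\ge1$ be at most the number of columns of $U$. Let $B$ be deterministic, symmetric and bounded, with at most $m$ positive eigenvalues. Let $X=W+UBU^\top+o(1)$ be symmetric, and let $V$ hold its top $m$ eigenvectors. Then $\lambda_m(X)\ge2-o(1)$ and*
$$U^\top VV^\top U=\psi(B)+o(1).$$

*Proof.* Let $\mathcal J$ be the adjacency operator of the one-sided infinite path, and $e_0$ the basis vector of its endpoint. Then $\langle e_0,\mathcal J^je_0\rangle=c_j$. Let $\varrho_\beta$ be the spectral measure of $\mathcal J+\beta e_0e_0^\top$ at $e_0$. Its Stieltjes transform is $G/(1-\beta G)$, where $G(x)=(x-\sqrt{x^2-4})/2$. Hence $\varrho_\beta$ consists of the density
$$\frac{\sqrt{4-x^2}}{2\pi(1+\beta^2-\beta x)}\quad\text{on }(-2,2)$$
and, when $|\beta|>1$, an atom of mass $1-\beta^{-2}$ at $\beta+1/\beta$. In particular $\varrho_\beta([2,\infty))=\varrho_\beta((2,\infty))=\psi(\beta)$.

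For continuous $f$, put $F_f(\beta)=\int f\,d\varrho_\beta$, which is continuous in $\beta$. We claim that
$$U^\top f(X)U=F_f(B)+o(1).\tag{B.2}$$
For a monomial, expand the left side into products of $B$ and matrices $U^\top W^jU=c_jI+o(1)$. The same expansion for $\mathcal J+\beta e_0e_0^\top$ gives $F_f$. Polynomial approximation on a fixed compact interval gives the general case.

Fix $\epsilon>0$ and take $f(x)=\max\{x-2+\epsilon,0\}$. Then $F_f$ has a positive lower bound on compact sets, so $U^\top f(X)U\succ0$ with probability tending to $1$. Thus $f(X)$ has rank at least $m$, and $\lambda_m(X)>2-\epsilon$. Weyl's inequality gives $\lambda_{m+1}(X)\le2+\epsilon$ with probability tending to $1$.

Let $f_\epsilon^-$ and $f_\epsilon^+$ be the functions $(x-2)/\epsilon-1$ and $(x-2)/\epsilon+2$, truncated to $[0,1]$. The two eigenvalue bounds imply
$$f_\epsilon^-(X)\preceq VV^\top\preceq f^+_\epsilon(X).$$
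As $\epsilon\downarrow0$, both functions $F_{f_\epsilon^\pm}$ converge monotonically to the continuous function $\psi$. By Dini's theorem, the convergence is uniform on compact sets. Now apply (B.2) and let $\epsilon\downarrow0$. ∎

**Lemma B.3 (Removing a diverging rank-one term).** *Let $Y=\alpha ww^\top+X$, where $|\alpha|\to\infty$, $X=O(1)$ is symmetric, and $w=u+o(1)$ is a unit vector. Then $Y$ has an eigenvalue $\lambda=\alpha+O(1)$ with unit eigenvector $y=u+o(1)$, and*
$$Y-\lambda yy^\top=JXJ+o(1).$$

*Proof.* The Weyl and Davis–Kahan inequalities give such an eigenpair with $y=w+O(1/|\alpha|)$. With $J_y=I-yy^\top$,
$$Y-\lambda yy^\top=J_yYJ_y=\alpha(J_yw)(J_yw)^\top+J_yXJ_y.$$
The first term is $O(1/|\alpha|)$, and the second is $JXJ+o(1)$. ∎
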